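# Asynchronous Alternating Direction Method Under Pair-Wise Constraints: Convergence and Matching Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider separable convex problems with pair-wise linear constraints whose blocks are updated at arbitrary times and from outdated information. We assume that a KKT point exists and that each block has full column rank. We propose an alternating direction method with time-stamped messages and arbitrary penalty parameters. With any finite cap on the lag between neighbouring clocks, its iterates converge for all closed convex objectives, even under unbounded delays, provided every link keeps delivering. If the constraint terms are bounded and the delays stay below the cap, the error of the last iterate is governed by a weighted sum of the link delays, which need not be known. For bounded constraint terms, and for every schedule in which relaying brings no gain, we also determine within a factor 12 the smallest error that any method based on the block subproblems can guarantee in high dimension. It is given by a linear program, and our method attains it when its weights are fitted to the schedule.

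**Keywords** Alternating direction method · Pair-wise constraints · Asynchronous iteration · Last-iterate convergence · Lower complexity bound

**Mathematics Subject Classification** 90C25 · 65K05 · 68W15 · 90C60

## 1 Introduction

The alternating direction method (ADM) minimizes an augmented Lagrangian one block at a time and then updates the multiplier. With three or more blocks it may diverge [4]. Yang, Li, Xie and Yang [23] identified a structure under which it converges, namely the model

$$\begin{cases}\min\ F(x):=\sum_{i=1}^m F_i(x_i),\\ \text{s.t. } A_{ij}x_i+A_{ji}x_j=b_e,\quad e=\{i,j\}\in E,\end{cases}\tag{1.1}$$

in which each constraint couples only two blocks. Model (1.1) describes a network: block $i$ owns $F_i$ and exchanges data with its neighbours. The sweep in [23], however, makes every block wait for the others, so one slow link sets the pace for all of them.

Many authors have tried to remove the waiting. The classical theory of totally asynchronous iterations relies on maximum-norm contraction or order preservation [2], which ADM lacks in general. The methods of [9,14,18,21] choose the updated block at random. The method of [3] uses a master and parameters that depend on a delay bound. Projective splitting [5] allows bounded delays but contains a global projection step. The decentralized methods of [22] have delay-free parameters, but their limits in general solve the problem only approximately. Rates that reflect the individual links are known for smooth strongly convex problems with known delay bounds [6] and for prescribed update periods [24]. Lower bounds are known for synchronous methods [13,15] and for stochastic oracles [17,20]. Finally, a synchronizer [1] makes any synchronous method converge under arbitrary delays, but it restores the waiting.

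The question is therefore how small the error can be made on a given schedule, and by which method. We obtain three results.

1. We give an ADM that converges to a KKT point under total asynchrony, for arbitrary penalties and without smoothness, strong convexity or randomness (Theorem 2.1). A block has to pause only when a neighbour's time stamp lags by a cap $D$, which may be any positive integer.
2. For bounded constraint terms, and while no delay exceeds $D$, the last iterate has error at most $\theta^{-1}\sum_e c_e\tau_e$. Here $\tau_e$ is the largest delay on link $e$, $\theta$ is the earliest of the blocks' latest update times, and $c_e$ is an explicit constant of that link (Theorem 2.2). The method does not know the $\tau_e$, and $D$ does not enter the bound.
3. For the same class, and for every schedule in which relaying brings no gain, the best error that can be guaranteed in all dimensions lies between $\Gamma$ and $12\Gamma$, where $\Gamma$ is the value of a linear program over walks (Theorem 2.3). The lower bound allows randomized methods and unlimited messages. The upper bound uses weights computed from the schedule.

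We know of no earlier matching bounds for (1.1) that hold schedule by schedule.

Several ingredients come from earlier work. The variables $z,w$ below are the Douglas–Rachford variables of ADM. As scattering variables they were used for constant delays in continuous time in [8], and transmitting their integrals goes back to teleoperation [12]. Our division by the clock is a form of Halpern's anchoring [7]. The analysis builds on the synchronous arguments of Kim [10], Lieder [11] and Wittmann [19]. Hiding random directions from an oracle is a standard device, see [20]. The new parts are the interpolation rule that keeps the anchoring estimate valid for arbitrary clocks, and the duality between these clocks and packings of hard instances.

Sect. 2 states the method and the theorems. Sect. 3 applies them to two kinds of problems. The proofs are in the "Appendix".

## 2 Asynchronous Alternating Direction Method and Its Convergence Under Pair-Wise Constraints

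### 2.1 Notations

All spaces are finite dimensional and $\|\cdot\|$ is the Euclidean norm. The graph with edge set $E$ is connected and $m\ge2$. We write $e=\{i,j\}$ throughout. A sum over $j$ runs over the neighbours of $i$, and a sum over $(i,j)$ runs over ordered pairs of neighbours. Fix any splitting $b_e=b_{ij}+b_{ji}$ and put

$$y_{ij}(x_i)=A_{ij}x_i-b_{ij},\qquad r_e(x)=y_{ij}(x_i)+y_{ji}(x_j).$$

We always assume that each $F_i$ is closed, proper and convex, that the stacked matrix $(A_{ij})_j$ has full column rank, and that there is a KKT point $(x^*,\lambda^*)$:

$$-\sum_jA_{ij}^T\lambda_e^*\in\partial F_i(x_i^*),\qquad r_e(x^*)=0.\tag{2.1}$$

Given penalties $\rho_e>0$ and vectors $z_{ij}$, the *subproblem* of block $i$ is

$$x_i=\arg\min_{u}\Big\{F_i(u)+\sum_j\Big(\langle z_{ij},y_{ij}(u)\rangle+\frac{\rho_e}2\|y_{ij}(u)\|^2\Big)\Big\}.\tag{2.2}$$

It has a unique solution. For $z_{ij}=\lambda_e+\rho_ey_{ji}(x_j)$ it is the usual ADM subproblem. From the solution we form

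$$\lambda_{ij}=z_{ij}+\rho_ey_{ij}(x_i),\qquad w_{ij}=z_{ij}+2\rho_ey_{ij}(x_i).\tag{2.3}$$

Then $-\sum_jA_{ij}^T\lambda_{ij}\in\partial F_i(x_i)$ and

$$w_{ji}-z_{ij}=\lambda_{ji}-\lambda_{ij}+\rho_er_e(x).\tag{2.4}$$

So we have a KKT point exactly when $z_{ij}=w_{ji}$ for all $(i,j)$.

Time is $t=1,2,\dots$. A *schedule* specifies which blocks are active at each time. It also specifies nondecreasing functions $\sigma_{ij}(t)\in\{0,\dots,t-1\}$: the newest message of $j$ available to $i$ at time $t$ was sent at time $\sigma_{ij}(t)$. This is a time at which $j$ was active, or $0$ if nothing has arrived. Messages may thus be delayed, lost or overtaken. The schedule is *totally asynchronous* if all $\sigma_{ij}(t)\to\infty$. The delay of link $e$ up to time $T$ is

$$\tau_e(T)=\max_{t\le T}\ \max\{t-\sigma_{ij}(t),\ t-\sigma_{ji}(t)\}.$$

### 2.2 Three Separable Variables Case

A small example shows that damping alone does not give delay-free parameters. The standard edge-wise ADM picks a link $\{i,j\}$, solves the two subproblems and sets

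$$z_{ij}\leftarrow(1-\eta)z_{ij}+\eta w_{ji},\qquad z_{ji}\leftarrow(1-\eta)z_{ji}+\eta w_{ij},\tag{2.5}$$

where $0<\eta\le1$. For $\eta=1/2$ it converges almost surely when the links are drawn independently with fixed positive probabilities [9].

Take scalar blocks with $F_1=F_2=0$ and $F_3$ the indicator of $\{0\}$. Take the constraints $2x_2-x_1=0$ and $x_2-x_3=0$, with a common penalty and $b_{ij}=0$. Then

$$w_{12}=-z_{12},\quad w_{32}=z_{32},\quad w_{21}=-\tfrac35z_{21}-\tfrac45z_{23},\quad w_{23}=-\tfrac45z_{21}+\tfrac35z_{23}.$$

On either link, (2.5) is an affine iteration with eigenvalues $1-\eta\pm\eta\sqrt{3/5}$, so it converges when repeated. Repeating link $\{1,2\}$ leads to $z_{21}=2z_{23}$, and repeating link $\{2,3\}$ leads to $z_{23}=-2z_{21}$.

Now use each link $n$ times in turn. As $n\to\infty$, the matrix of one period tends to a matrix with eigenvalue $-4$. Hence, for every $\eta$, some periodic order makes (2.5) diverge.

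### 2.3 General *m*-Variable Case

Block $i$ keeps a clock $\theta_i$. For each neighbour it keeps a number $d_{ij}>0$, called the window, and a vector $Z_{ij}$.

---

**Algorithm 1** Time-stamped ADM

**Require:** penalties $\rho_e>0$ and initial windows $d_{ij}>0$; set $\theta_i=\hat\theta_{ij}=0$ and $Z_{ij}=\hat W_{ij}=0$.

**Whenever** block $i$ is active:

1. For each neighbour $j$, let $(\hat\theta_{ij},\hat W_{ij})$ be the newest message of $j$, if there is one.
2. Choose a positive $\theta^+\ge\theta_i$. For each $j$ set $d_{ij}\leftarrow\max\{d_{ij},\ \theta^+-\hat\theta_{ij}\}$.
3. For each $j$ set
$$Z_{ij}\leftarrow Z_{ij}+\frac{\theta^+-\theta_i}{\hat\theta_{ij}+2d_{ij}-\theta_i}\,(\hat W_{ij}-Z_{ij}).$$
Set $\theta_i\leftarrow\theta^+$ and compute (2.2)–(2.3) with $z_{ij}=Z_{ij}/\theta_i$. Send $(\theta_i,W_{ij})$ to $j$, where $W_{ij}=\theta_iw_{ij}$.

---

An activation costs one subproblem, and a message is one vector and one number. If $\theta^+=\theta_i$, the iterate does not change. We use two rules for the clock:

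$$\theta^+=\min\{t,\ D+\min_j\hat\theta_{ij}\},\qquad\text{with initial windows }1,\tag{R}$$

$$\theta^+=\min_j\,(\hat\theta_{ij}+d_e),\qquad\text{with initial windows }d_{ij}=d_e.\tag{L}$$

In the real-time rule (R), $t$ is the current time and the cap $D$ is a positive integer or $\infty$. For $D=\infty$ no block ever pauses. In the logical rule (L), the weights $d_e>0$ are arbitrary and the windows never change. We write $\theta=\min_i\theta_i$.

**Theorem 2.1** *Let the penalties $\rho_e>0$ be arbitrary, and suppose that one of the following holds.*

(a) *The schedule is totally asynchronous, and we use* (L)*, or* (R) *with $D<\infty$.*

(b) *The delays are bounded, and we use* (R) *with $D=\infty$.*

*Then $\theta\to\infty$, and there is a KKT point $(\bar x,\bar\lambda)$ such that $x_i\to\bar x_i$ and $\lambda_{ij}\to\bar\lambda_e$. Moreover,*

$$|F(x)-F(x^*)|+\sum_e\big(\|r_e(x)\|+\|\lambda_{ij}-\lambda_{ji}\|\big)=O(1/\theta).\tag{2.6}$$

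For explicit bounds, let $Y_e,\Lambda_e>0$ satisfy

$$\|\lambda_e^*\|\le\Lambda_e,\qquad\|y_{ij}(u)\|\le Y_e\quad\text{for all }(i,j)\text{ and }u\in\operatorname{dom}F_i.\tag{2.7}$$

We measure the error by

$$\operatorname{err}(x)=|F(x)-F(x^*)|+\sum_e\Lambda_e\|r_e(x)\|.$$

**Theorem 2.2** *Assume* (2.7)*. Take any schedule, any choice of the clocks, and any time $T$ by which every block has been active. With $d_e=\max\{d_{ij},d_{ji}\}$, the current iterate satisfies*

$$\operatorname{err}(x)\le\frac1\theta\sum_ed_e\,\frac{(\rho_eY_e+3\Lambda_e)^2}{\rho_e}.\tag{2.8}$$

*If all clocks are equal at time $T$, the bound on $y_{ij}$ in* (2.7) *is needed only at $u=x_i^*$.*

*Under* (R)*, if all $\tau_e(T)\le D$, then $\theta_i$ is the time of the latest activation of block $i$, and $d_e\le\tau_e(T)$. In this case the choice $\rho_e=3\Lambda_e/Y_e$ gives*

$$\operatorname{err}(x)\le\frac{12}{\theta}\sum_e\tau_e(T)\,\Lambda_eY_e,\qquad\theta\ge T-\max_e\tau_e(T).\tag{2.9}$$

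In particular, with $D=\infty$ the error tends to zero whenever the delays are $o(T)$. Since (2.8) holds for any clocks, the blocks need not agree on the time. Offsets only enlarge the windows.

### 2.4 The Best Possible Error on a Given Schedule

An *activation* is a pair $(i,t)$ with $i$ active at time $t$. Let $\preceq$ be the order on activations generated by $(i,s)\preceq(i,t)$ for $s\le t$, and by $(j,\sigma_{ij}(t))\preceq(i,t)$ when $\sigma_{ij}(t)>0$.

We call a schedule *closed* if, for neighbours $i$ and $j$, the relation $(j,s)\preceq(i,t)$ implies $s\le\sigma_{ij}(t)$. This says that relaying through other blocks brings no gain. Every schedule on a tree is closed, and any schedule becomes closed if the blocks forward the messages that they know.

A walk $\pi=(i_0,\dots,i_n)$ in the graph is *traversable* by time $T$ if there are activations $(i_k,t_k)$, $0\le k\le n$, with

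$$t_k\le T,\qquad\sigma_{i_ki_{k-1}}(t_k)\ge t_{k-1}\quad(1\le k\le n).$$

Otherwise it is *blocked* at $T$. Let $n_e(\pi)$ be the number of its steps along $e$. Define

$$\Gamma=\min\Big\{\sum_ed_e\Lambda_eY_e:\ d\ge0,\ \ \sum_en_e(\pi)d_e\ge1\text{ for all }\pi\text{ blocked at }T\Big\}.\tag{2.10}$$

Every walk with $T$ steps is blocked, so longer walks are redundant and (2.10) is a finite linear program. Walking back and forth along $e$ shows that every feasible $d$ has $d_e\ge1/T$.

We compare Algorithm 1 with all *subproblem methods*. Such a method may be randomized and may know the schedule, the constraints, $Y$ and $\Lambda$. It has access to $F_i$ only through block $i$, which when active may ask for the solution of (2.2) with any $z_{ij}$ and any positive penalties. Local computation and message contents are unrestricted. Each block gives its output at its last activation up to time $T$.

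**Theorem 2.3** *Fix a schedule, a time $T$ by which every block has been active, and numbers $Y_e,\Lambda_e>0$.*

(a) *Let $d$ solve* (2.10)*. Algorithm 1 with rule* (L) *and $\rho_e=3\Lambda_e/Y_e$ has $\operatorname{err}(x)\le12\,\Gamma$ at time $T$ on every problem satisfying* (2.7).

(b) *Suppose that the schedule is closed. For all $q\in\mathbb N$ and $\varepsilon>0$ there is a random problem of sufficiently large dimension, satisfying* (2.7)*, on which every subproblem method limited to $q$ calls has*

$$\operatorname{err}(x)\ge(1-\varepsilon)\Gamma\quad\text{with probability at least }1-\varepsilon.$$

Part (a) needs the schedule in order to choose $d$. Sect. 3.1 gives schedules on which rule (R) is within a constant factor of $\Gamma$ without this knowledge. We do not know whether a single rule achieves this on all schedules.

The proofs of Theorems 2.1–2.3 are in the "Appendix".

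## 3 Application in Different Problems

### 3.1 Networks with Slow Links

Assume (2.7) and a closed schedule, and use (R) with $D=\infty$ and $\rho_e=3\Lambda_e/Y_e$. Let $K_e$ be the least number of steps of a blocked walk that uses only $e$. Thus $T/K_e$ is the mean time of a crossing of $e$. Every feasible $d$ in (2.10) has $d_e\ge1/K_e$. Together with (2.9) this gives

$$\Gamma\ge\sum_e\frac{\Lambda_eY_e}{K_e},\qquad\operatorname{err}(x)\le12\,\Gamma\,\max_e\frac{\tau_e(T)K_e}{\theta}.\tag{3.1}$$

When $\theta$ is comparable to $T$, the loss against the best method therefore depends only on the ratio of the longest to the mean delay on the *same* link. Differences between links cost nothing.

For example, take a tree in which all blocks are always active and $\sigma_{ij}(t)=\max\{t-\tau_e,0\}$, with unknown $\tau_e\le T$. Then $\theta=T$ and $K_e=\lceil T/\tau_e\rceil$, so $\operatorname{err}(x)\le24\,\Gamma$.

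Suppose further that $\Lambda_eY_e=1$, that one link has delay $\tau$, and that the others have delay $1$. Algorithm 1 has error at most $12(m-2+\tau)/T$. A method that works in global rounds completes at most $\lceil T/\tau\rceil$ of them. By Theorem 2.3(b), applied to the synchronous schedule with that many rounds, it cannot guarantee an error below $(m-1)\tau/(2T)$. For $\tau=m$ the gain is of order $m$.

### 3.2 General Linear Constraints

A constraint $\sum_iA_ix_i=b$, with each $A_i$ of full column rank, becomes pair-wise by a standard reformulation (see, e.g., [16]). Add a block $x_0=(u_1,\dots,u_m)$ whose objective is the indicator of $\{\sum_iu_i=b\}$, and impose

$$A_ix_i-u_i=0,\qquad i=1,\dots,m.\tag{3.2}$$

The new subproblem has a closed-form solution. A KKT point of the original problem gives one of (3.2), with the same multiplier on every link. Hence Theorem 2.1 yields a convergent asynchronous method for every such separable convex problem with a KKT point. The $\ell_1$-analysis and source localization models of [23] are already of the form (1.1) and need no extra block.

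## 4 Appendix

Multiplying the constraint $e$ by $\sqrt{\rho_e}$ multiplies $y_{ij}$ and $Y_e$ by $\sqrt{\rho_e}$, and divides $\lambda,z,w$ and $\Lambda_e$ by $\sqrt{\rho_e}$. It changes neither the iterates $x_i$ nor $\operatorname{err}$. In Sects. 4.1–4.3 we therefore take $\rho_e=1$.

### 4.1 Lemma 1

Put $y_{ij}^*=y_{ij}(x_i^*)$ and $z_{ij}^*=\lambda_e^*-y_{ij}^*$. The input $z^*$ in (2.2) produces $x_i^*$ and $w_{ij}=z_{ji}^*$. By (2.1),

$$h_i:=F_i(x_i)-F_i(x_i^*)+\sum_j\langle\lambda_e^*,y_{ij}-y_{ij}^*\rangle\ge0,$$

and

$$\sum_ih_i=F(x)-F(x^*)+\sum_e\langle\lambda_e^*,r_e\rangle.\tag{4.1}$$

Since $z=\lambda-y$ and $w=\lambda+y$, the monotonicity of $\partial F_i$ gives, for any two inputs of block $i$,

$$\sum_j\big(\|z'_{ij}-z_{ij}\|^2-\|w'_{ij}-w_{ij}\|^2\big)=-4\sum_j\langle\lambda'_{ij}-\lambda_{ij},y'_{ij}-y_{ij}\rangle\ge0.\tag{4.2}$$

In particular $w$, $\lambda$ and $x$ depend continuously on $z$. If one input is $z^*$, the subgradient inequality at $x_i$ improves (4.2) to

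$$\sum_j\big(\|z_{ij}-z_{ij}^*\|^2-\|w_{ij}-z_{ji}^*\|^2\big)\ge4h_i.\tag{4.3}$$

Blocks that are active at the same time read only earlier messages, so we may treat them one after another. At every moment

$$\theta_i\le\hat\theta_{ij}+d_{ij}\le\theta_j+d_{ij}.\tag{4.4}$$

Let $Z_{ij}(s)$ and $W_{ij}(s)$ be the piecewise linear functions through the successive points $(\theta_i,Z_{ij})$ and $(\theta_i,W_{ij})$, starting at $(0,0)$. They are well defined because a step with $\theta^+=\theta_i$ changes neither vector. Note that $\hat W_{ij}=W_{ji}(\hat\theta_{ij})$. Symbols without an argument denote current values. Put

$$B_{ij}=\hat\theta_{ij}+2d_{ij}-\theta_i\ge d_{ij},\qquad v_{ij}=\frac{\hat W_{ij}-Z_{ij}}{B_{ij}},\qquad L_{ij}=\theta_j+2d_{ij}-\theta_i.$$

For a vector $u$ define

$$S_{ij}(u)=B_{ij}\|v_{ij}-u\|^2+\int_{\hat\theta_{ij}}^{\theta_j}\|\dot W_{ji}(s)-u\|^2\,ds.$$

The first term accounts for what $i$ has received but not yet used, and the second for what is still in transit. The total weight in this expression is $L_{ij}$, and the weighted sum of the vectors $v_{ij}$ and $\dot W_{ji}$ is $W_{ji}-Z_{ij}$. Hence

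$$S_{ij}(u)=S_{ij}(0)-2\langle u,W_{ji}-Z_{ij}\rangle+L_{ij}\|u\|^2,\tag{4.5}$$

$$\|W_{ji}-Z_{ij}-L_{ij}u\|^2\le L_{ij}S_{ij}(u).\tag{4.6}$$

Suppose that a reading in Step 1 raises $\hat\theta_{ij}$ from $\hat\theta$ to $\hat\theta+\kappa$. It changes $(B,v)$ to $(B+\kappa,v')$, where

$$(B+\kappa)v'=Bv+\int_{\hat\theta}^{\hat\theta+\kappa}\dot W_{ji}\,ds.\tag{4.7}$$

Define the *loss* of this reading by

$$\Delta=B\|v-v'\|^2+\int_{\hat\theta}^{\hat\theta+\kappa}\|\dot W_{ji}-v'\|^2\,ds.$$

Below, a product with a factor $\theta_i=0$ is read as zero.

**Lemma 1** *For any schedule and any clocks, after each step of Algorithm 1,*

$$\sum_{(i,j)}S_{ij}(z_{ij}^*)+4\sum_i\theta_ih_i+\sum\Delta\ \le\ 2\sum_{(i,j)}d_{ij}\|z_{ij}^*\|^2,\tag{4.8}$$

*where $\sum\Delta$ is the total loss of all readings so far.*

*Proof* Consider

$$V=\sum_{(i,j)}\big(S_{ij}(0)+\theta_i\|z_{ij}\|^2-\theta_i\|w_{ij}\|^2\big),$$

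which is zero initially.

By (4.7), $v'$ is a weighted mean. The variance identity shows that a reading in Step 1 lowers $S_{ij}(0)$ by exactly $\Delta$.

Step 2 can only increase $B_{ij}$. So it does not increase $B_{ij}\|v_{ij}\|^2=\|\hat W_{ij}-Z_{ij}\|^2/B_{ij}$.

In Step 3, let $\theta_i$ move from $s$ to $s'=s+\alpha$ with $\alpha>0$, and mark new values by primes. Then $Z'_{ij}-Z_{ij}=\alpha v_{ij}$, the vector $v_{ij}$ is unchanged, and $B_{ij}$ falls by $\alpha$. Thus $S_{ij}(0)$ falls by $\|Z'_{ij}-Z_{ij}\|^2/\alpha$. At the same time $S_{ji}(0)$ rises by $\|W'_{ij}-W_{ij}\|^2/\alpha$. We apply the identity

$$\frac{\|s'u'-su\|^2}{\alpha}-\big(s'\|u'\|^2-s\|u\|^2\big)=\frac{ss'}{\alpha}\|u'-u\|^2$$

to $u=z_{ij}$ and to $u=w_{ij}$. With (4.2) it gives

$$V'-V=\frac{ss'}\alpha\sum_j\big(\|w'_{ij}-w_{ij}\|^2-\|z'_{ij}-z_{ij}\|^2\big)\le0.$$

Therefore $V+\sum\Delta\le0$ at all times.

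Now expand by (4.5), using $Z_{ij}=\theta_iz_{ij}$ and $W_{ij}=\theta_iw_{ij}$. The terms linear in $z^*$ cancel, and so do the multiples of $\|z_{ij}^*\|^2$ that contain a clock. We obtain

$$\sum_{(i,j)}\Big(S_{ij}(z_{ij}^*)+\theta_i\|z_{ij}-z_{ij}^*\|^2-\theta_i\|w_{ij}-z_{ji}^*\|^2\Big)=V+2\sum_{(i,j)}d_{ij}\|z_{ij}^*\|^2.$$

Together with (4.3), this proves (4.8). □

### 4.2 Proof of Theorem 2.1

*Clocks and windows.* The clocks are nondecreasing. Let $c$ be the smallest of their limits. Since $\sigma_{ij}(t)\to\infty$, every block is active infinitely often and $\lim\hat\theta_{ij}\ge c$. If $c$ were finite, either rule would force every limit to exceed $c$. So $\theta\to\infty$.

Under (L) the windows are constant. Under (R) they are nondecreasing integers, bounded by $D$ in case (a) and by the delay bound in case (b). So they are eventually constant, and from now on $d_{ij}$ denotes the final value. By (4.4) and connectivity, the differences between clocks are bounded. Each clock increment is at most $d_{ij}+d_{ji}$.

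*Residuals.* By Lemma 1, the quantities $S_{ij}(z_{ij}^*)$ and $\theta_ih_i$ are bounded, and the total loss is finite. Since $B_{ij}$ is at least the initial window, $v_{ij}$ is bounded. Hence $Z_{ij}(s)$ is Lipschitz and $z_{ij}$ is bounded. By (4.6),

$$\theta_j(w_{ji}-z_{ij})=(W_{ji}-Z_{ij})+(\theta_i-\theta_j)z_{ij}=O(1).$$

Adding and subtracting (2.4) for $(i,j)$ and $(j,i)$, and using (4.1), we obtain (2.6).

Let $\mathcal Z$ be the set of vectors $(\lambda_e-y_{ij}(x_i))_{(i,j)}$ that come from KKT points. It is closed and convex, being the image of the KKT set under an injective affine map. By continuity, every cluster point of $z$ lies in $\mathcal Z$.

The same holds for $Z(s)/s$ as $s\to\infty$. Indeed, when $\theta_1$ first reaches or passes $s$, all clocks are $s+O(1)$, so $Z(s)/s$ differs from the current $z$ by $O(1/s)$.

*Each link acts as a constant delay in the limit.* We claim that

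$$Z_{ij}(s+2d_{ij})-W_{ji}(s)\to0\qquad(s\to\infty).\tag{4.9}$$

Fix $(i,j)$ and a large $s$. Consider the period that begins with the reading at which $\hat\theta_{ij}$ first becomes at least $s$, and ends with the Step 3 in which $\theta_i$ reaches or passes $s+2d_{ij}$. By (4.4), $\theta_i<s+d_{ij}$ when the period begins. During the period put

$$U=Z_{ij}+(s+2d_{ij}-\theta_i)v_{ij}=\hat W_{ij}-(\hat\theta_{ij}-s)v_{ij}.$$

Step 3 does not change $U$, and at the end of the period $U=Z_{ij}(s+2d_{ij})$.

After the first reading,

$$U-W_{ji}(s)=\int_s^{\hat\theta+\kappa}(\dot W_{ji}-v'),$$

and this has norm at most $\sqrt{\kappa\Delta}$. A later reading changes $U$ by $(s+2d_{ij}-\theta_i)(v'-v)$, where the scalar factor lies in $[0,B]$. By (4.7),

$$B\|v'-v\|=\Big\|\int_{\hat\theta}^{\hat\theta+\kappa}(\dot W_{ji}-v')\Big\|\le\sqrt{\kappa\Delta}.$$

By (4.4), the first $\kappa$ is at most $d_{ij}+d_{ji}$, and the later ones sum to at most $2d_{ij}+d_{ji}$. The Cauchy–Schwarz inequality now bounds the left side of (4.9) by a constant times the square root of the loss during the period. This loss tends to zero because the total loss is finite. So (4.9) holds.

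*Convergence.* Let $p$ minimize $\sum_{(i,j)}d_{ij}\|z_{ij}\|^2$ over $\mathcal Z$, and put

$$\tilde Z_{ij}(s)=Z_{ij}(s)-sp_{ij},\qquad\tilde W_{ij}(s)=W_{ij}(s)-sp_{ji}.$$

The function $Z(s)/s$ is bounded and has its cluster points in $\mathcal Z$. So the optimality condition for $p$ gives

$$\liminf_{s\to\infty}\ \frac1s\sum_{(i,j)}d_{ij}\langle p_{ij},\tilde Z_{ij}(s)\rangle\ge0.\tag{4.10}$$

When $s$ is a clock value of block $i$, (4.2) gives $\sum_j\|\tilde W_{ij}(s)\|^2\le\sum_j\|\tilde Z_{ij}(s)\|^2$. Between consecutive clock values the left side lies below its chord. The right side lies within $O(1)$ of its chord, because $\tilde Z_{ij}$ has bounded increments. Hence, for all $s$,

$$\sum_{(i,j)}\|\tilde W_{ji}(s)\|^2\le\sum_{(i,j)}\|\tilde Z_{ij}(s)\|^2+O(1).\tag{4.11}$$

By (4.9), $\tilde W_{ji}(s)=\tilde Z_{ij}(s+2d_{ij})+2d_{ij}p_{ij}+o(1)$. Since $\tilde Z_{ij}$ is Lipschitz,

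$$\|\tilde W_{ji}(s)\|^2=\|\tilde Z_{ij}(s+2d_{ij})\|^2+4d_{ij}\langle p_{ij},\tilde Z_{ij}(s)\rangle+o(s).\tag{4.12}$$

Define

$$J(s)=\sum_{(i,j)}\int_s^{s+2d_{ij}}\|\tilde Z_{ij}(u)\|^2\,du.$$

Relations (4.10)–(4.12) show that $\limsup J'(s)/s\le0$. So $J(s)=o(s^2)$, and Lipschitz continuity gives $\tilde Z_{ij}(s)=o(s)$. Thus $z\to p$. By continuity, $x_i$ and $\lambda_{ij}$ converge to the KKT point that corresponds to $p$. □

### 4.3 Proof of Theorem 2.2

Write $S_e=S_{ij}(z_{ij}^*)+S_{ji}(z_{ji}^*)$. Since $y_{ji}^*=-y_{ij}^*$, we have $\|z_{ij}^*\|^2+\|z_{ji}^*\|^2\le2(Y_e^2+\Lambda_e^2)$. Lemma 1 gives

$$\sum_i\theta_ih_i+\frac14\sum_eS_e\le\sum_ed_e(Y_e^2+\Lambda_e^2).\tag{4.13}$$

From $W_{ij}-Z_{ij}=2\theta_iy_{ij}$ we get

$$2\theta_ir_e=(W_{ji}-Z_{ij})+(W_{ij}-Z_{ji})+2(\theta_i-\theta_j)y_{ji}.\tag{4.14}$$

Here $L_{ij}+L_{ji}\le4d_e$, $|\theta_i-\theta_j|\le d_e$, and both $\|z_{ij}^*\|$ and $\|z_{ji}^*\|$ are at most $Y_e+\Lambda_e$. So (4.6) yields

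$$\theta\|r_e\|\le2d_e(Y_e+\Lambda_e)+\sqrt{d_eS_e}+d_eY_e.$$

The bound on $y_{ji}$ away from $x^*$ was used only for the last term of (4.14), which vanishes when the clocks are equal.

By (4.1), $\operatorname{err}(x)\le\sum_ih_i+2\sum_e\Lambda_e\|r_e\|$. Using $2\Lambda_e\sqrt{d_eS_e}\le\frac14S_e+4d_e\Lambda_e^2$ and then (4.13), we find

$$\theta\operatorname{err}(x)\le\sum_i\theta_ih_i+\frac14\sum_eS_e+\sum_ed_e(6Y_e\Lambda_e+8\Lambda_e^2)\le\sum_ed_e(Y_e+3\Lambda_e)^2.$$

Undoing the scaling gives (2.8).

Finally, suppose that (R) is used and all $\tau_e(T)\le D$. By induction on $t\le T$, an activation at time $t$ has $\hat\theta_{ij}=\sigma_{ij}(t)\ge t-D$, and so $\theta^+=t$. It follows that $d_e\le\tau_e(T)$ and $\theta_j\ge\sigma_{ij}(T)\ge T-\tau_e(T)$. This proves (2.9). □

### 4.4 Proof of Theorem 2.3

*Part (a).* Call $\sum_en_e(\pi)d_e$ the length of $\pi$. We show by induction on $t\ge0$ that, under (L), the value of $\theta_i$ at time $t$ is the length of a walk that ends at $i$ and is blocked at $t$.

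If $i$ has not yet been active, take the walk $(i)$. Otherwise let $t'\le t$ be its latest activation time, and let $j$ attain the minimum in (L) at time $t'$. By induction, $\hat\theta_{ij}$ is the length of a walk that ends at $j$ and is blocked at $\sigma_{ij}(t')$. Append $i$ to this walk. The new walk has length $\theta_i$. It is blocked at $t$, because a traversal would have to reach its next-to-last vertex by time $\sigma_{ij}(t')$.

Since $d$ is feasible in (2.10), we get $\theta\ge1$ at time $T$. Now (2.8) gives $\operatorname{err}(x)\le12\sum_ed_e\Lambda_eY_e=12\Gamma$.

*Part (b): the problem.* By linear programming duality there are finitely many blocked walks $\pi$, each with between $1$ and $T$ steps, and weights $\mu_\pi>0$ such that

$$\sum_\pi\mu_\pi=\Gamma,\qquad\sum_\pi\mu_\pi n_e(\pi)\le\Lambda_eY_e.\tag{4.15}$$

Let $\delta=\varepsilon/(T+1)$ and let $N$ be large. The space of link $e$ is an orthogonal sum of copies of $\mathbb R^N$, one for each step $(\pi,k)$ along $e$. Block $i$ is $x_i=(x_{ij})_j$, where $x_{ij}$ lies in the space of $\{i,j\}$. The constraints are $x_{ij}-x_{ji}=0$ for $i<j$, with all $b_{ij}=0$.

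For each step $(\pi,k)$ along $e$, draw a uniform unit vector $\xi_{\pi,k}$ in its own copy of $\mathbb R^N$, independently of the others. Put $c_{\pi,k}=(\mu_\pi Y_e/\Lambda_e)^{1/2}$. For $\pi=(i_0,\dots,i_n)$ and $1\le k\le n$, omitting $\pi$ from the notation, define

$$a_k=\frac{\langle\xi_k,x_{i_{k-1}i_k}\rangle}{c_k},\qquad a'_k=\frac{\langle\xi_k,x_{i_ki_{k-1}}\rangle}{c_k},\qquad a'_0=1.$$

The inequality

$$H_{\pi,k}:\qquad a_k\ge a'_{k-1}-\delta$$

involves only block $i_{k-1}$. Let $F_i$ be the indicator of the set defined by $\|x_{ij}\|\le Y_e$ for all $j$, together with the inequalities $H_{\pi,k}$ that belong to block $i$.

Take $x_{ij}=x_{ji}=\sum c_{\pi,k}\xi_{\pi,k}$, summed over the steps along $e$. Then all $a_k$ and $a'_k$ equal $1$, and $\|x_{ij}\|\le Y_e$ by (4.15). So this point is feasible. With $\lambda^*=0$ it is a KKT point, and (2.7) holds.

*Part (b): what a method can learn.* For each walk, let $t_0$ be the first activation time of $i_0$. Let $t_k$ be the first activation time $t\le T$ of $i_k$ with $\sigma_{i_ki_{k-1}}(t)\ge t_{k-1}$, and put $t_k=\infty$ if there is none. Since the walk is blocked, $t_n=\infty$.

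Consider a modified run, in which every subproblem call made before time $t_{k-1}$ is answered without the inequality $H_{\pi,k}$. Note that $H_{\pi,1}$ is never omitted.

The vector $\xi_k$ occurs only in $H_{\pi,k}$ and, if $k<n$, in $H_{\pi,k+1}$. In the modified run these inequalities are used only at activations $\succeq(i_{k-1},t_{k-1})$, and never if $t_{k-1}=\infty$. Whatever is computed at any other activation is therefore independent of $\xi_k$. This applies to the activations of $i_{k-1}$ before $t_{k-1}$. Since the schedule is closed, it also applies to the activations of $i_k$ before $t_k$.

If $u$ is independent of $\xi_k$, Chebyshev's inequality gives

$$\Pr\Big(\|u\|\le Y_e\ \text{ and }\ |\langle\xi_k,u\rangle|>\tfrac12\delta c_k\Big)\le\frac{4Y_e^2}{N\delta^2c_k^2}.$$

The numbers of calls and of steps do not depend on $N$. So for large $N$, with probability at least $1-\varepsilon$, the following hold in the modified run for all walks and all $k$:

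- every answer given to block $i_{k-1}$ before $t_{k-1}$ has $|a_k|\le\delta/2$;
- every answer given to block $i_k$ before $t_k$ has $|a'_k|\le\delta/2$;
- the output of block $i_n$ either violates a norm bound or has $|a'_n|\le\delta/2$.

On this event each modified answer satisfies all the omitted inequalities, so it is also the solution of the true subproblem. By induction over the calls, the modified run and the true run coincide.

*Part (b): the error.* We work on the same event. If the output $x$ is not in $\operatorname{dom}F$, then $\operatorname{err}(x)=\infty$. Otherwise all $H_{\pi,k}$ hold, and for each walk

$$\sum_{k=1}^n(a_k-a'_k)=\sum_{k=1}^n(a_k-a'_{k-1})+1-a'_n\ge1-(n+1)\delta\ge1-\varepsilon.$$

For a step along $e$ we have $a_k-a'_k=\pm\langle\xi_k,r_e\rangle/c_k$. The vectors $\xi_{\pi,k}$ of one link are orthonormal. Hence, by (4.15),

$$\sum_{(\pi,k)\text{ along }e}\mu_\pi(a_k-a'_k)\le\Big(\frac{\Lambda_e}{Y_e}\sum_\pi\mu_\pi n_e(\pi)\Big)^{1/2}\|r_e\|\le\Lambda_e\|r_e\|.$$

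Summing over $e$ gives $\operatorname{err}(x)\ge(1-\varepsilon)\sum_\pi\mu_\pi=(1-\varepsilon)\Gamma$. □
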